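\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Nb}{\mathrm{N}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}
\newcommand{\step}[1]{\medskip\noindent Step #1.}

\title{\bf When Biased Opinions Polarize from\\ Almost Every Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the biased assimilation model, opinions that all start on one side of $1/2$ are known to converge exponentially to an extreme. We treat almost all initial opinions, assuming positive self-confidence. When every bias exceeds one, we characterize the directed graphs on which almost every trajectory converges to a vertex of the opinion cube under every admissible switching of bounded weights. They are the graphs in which no source component can be placed on a circle with every arc advancing by less than half a turn, and they include all connected undirected graphs. If each arc is used at bounded intervals, convergence on these graphs is exponential for almost every initial state. On a directed triangle with constant weights and biases above one, an open set of trajectories oscillates forever, which disproves a conjecture of Xia, Ye, Liu, Cao and Sun. For constant symmetric weights, almost every trajectory converges under arbitrary individual biases. If these biases are below one, a second-eigenvalue condition makes the limit an extreme consensus for almost every initial state.
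\end{abstract}

\section{Introduction}

\subsection{Background}

Repeated averaging in the manner of DeGroot \cite{degroot} never produces an opinion more extreme than the initial ones. To account for polarization, Dandekar, Goel and Lee \cite{dgl} let each individual favor the evidence that confirms its present view. They analyzed the resulting nonlinear model on two-island networks with special initial opinions.

Chen, Qin, Li, Qi, Buchhorn and Shi \cite[Theorem 1]{chen} obtained a result for every connected undirected network and all positive biases: trajectories starting in $[0,1/2)^n$ converge exponentially to $\mathbf 0$, and those starting in $(1/2,1]^n$ converge exponentially to $\mathbf 1$. They extended it to directed and switching networks. Xia, Ye, Liu, Cao and Sun \cite{xia} studied the local stability of extreme equilibria. For strongly connected networks with biases at least one, they enlarged the two regions to the closed cubes with the centroid removed. They also conjectured that the biased model converges whenever the DeGroot model converges on the same network from the same initial state. An extension to signed networks is given in \cite{wang}.

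The two cubes occupy only a fraction $2^{1-n}$ of the opinion space, and they exclude every society with members on both sides of the issue. This paper concerns the rest of the space.

\subsection{The Model}

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a directed graph without loops on $\mathrm V=\{1,\dots,n\}$. Node $i$ listens to its neighbors $\Nb_i=\{j:(j,i)\in\mathrm E\}$, and we assume $\Nb_i\neq\emptyset$. An undirected edge stands for two opposite arcs. Node $i$ has a bias $b_i>0$, a self-confidence $w_{ii}(t)>0$, and weights $w_{ij}(t)\ge0$ for $j\in\Nb_i$. Omitting the argument $t$, put
\[
d_i=\sum_{j\in\Nb_i}w_{ij},\qquad s_i=\sum_{j\in\Nb_i}w_{ij}x_j,\qquad r_i=d_i-s_i .
\]
The opinion vector $X(t)=(x_1(t),\dots,x_n(t))\in[0,1]^n$ evolves by
\begin{equation}\label{sys}
x_i(t+1)=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}r_i}.
\end{equation}
An opinion equal to $0$ or $1$ never moves, and an opinion in $(0,1)$ stays in $(0,1)$. In the latter case its log-odds $u_i=\log\frac{x_i}{1-x_i}$ satisfies
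\begin{equation}\label{logit}
u_i(t+1)-u_i(t)=\log\frac{w_{ii}+p_i}{w_{ii}+q_i},\qquad
p_i=x_i^{b_i-1}s_i,\quad q_i=(1-x_i)^{b_i-1}r_i .
\end{equation}
The system commutes with the reflection $X\mapsto\mathbf 1-X$. Every estimate below therefore has a mirror image, which we use freely.

\subsection{Contributions}

Theorem \ref{main} treats biases $b_i>1$. It gives a necessary and sufficient condition on $\mathrm G$ for almost every trajectory to polarize under every switching allowed by Assumption \ref{sched}. When this condition holds and every arc is used at bounded intervals, the theorem also gives an exponential rate and identifies the typical limits. The weights need not be symmetric. Proposition \ref{tri} shows that convergence can fail on an open set even for constant weights, so the conjecture of \cite{xia} is false.

For constant symmetric weights we allow any mixture of positive biases. Theorem \ref{undir} shows that almost every trajectory converges, with all nodes of bias above one tending to an extreme. For biases below one, Theorem \ref{weak} gives a spectral condition under which the conclusion of \cite[Theorem 1]{chen} holds for almost every initial state.

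Comparing ordered trajectories to obtain generic convergence is an idea of Hirsch \cite{hirsch}. Proposition \ref{tri} shows that order preservation alone is not enough here. Our passage from periodic flip sequences to points on a circle follows the known link between token games and circular colorings \cite{yeh}. The energy in Section \ref{sec:eq} is of Hopfield's type \cite{hopfield}, and we deduce convergence from its decrease by the standard gradient-inequality argument \cite{absil,kurdyka}.

Section \ref{sec:pol} deals with directed and switching networks, Section \ref{sec:eq} with symmetric networks, and Section \ref{sec:con} with the cases left open.

\medskip
\noindent{\bf Notation}. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line. We put $\beta=\max_ib_i$, and write $X\ll\tilde X$ if $x_i<\tilde x_i$ for all $i$. A set is \emph{thin} if it is a finite union of sets, none of which contains a pair $X\ll\tilde X$. Two points $Y+\mu\mathbf 1$ and $Y'+\mu'\mathbf 1$ of one such set, with $Y,Y'\perp\mathbf 1$, satisfy $|\mu-\mu'|\le\|Y-Y'\|_\infty$. A thin set therefore lies in finitely many Lipschitz hypersurfaces. In particular it is nowhere dense and has Lebesgue measure zero.

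\section{Almost Global Polarization}\label{sec:pol}

In this section all trajectories start in $(0,1)^n$, and the weights may switch as follows.

\begin{assumption}\label{sched}
There are constants $0<\lw\le\uw$ and an integer $T\ge1$ such that:
\begin{itemize}
\item[(i)] $w_{ii}(t)\in[\lw,\uw]$, and $w_{ij}(t)\in\{0\}\cup[\lw,\uw]$ for $j\in\Nb_i$;
\item[(ii)] in each round $\{mT,\dots,(m+1)T-1\}$, each node $i$ is either \emph{idle}, meaning that $d_i(t)=0$ throughout, or \emph{active}, meaning that each $w_{ij}(t)$ with $j\in\Nb_i$ is positive at least once;
\item[(iii)] each node is active in infinitely many rounds.
\end{itemize}
\end{assumption}
Such a sequence of weights is called a \emph{schedule}. It is \emph{persistent} if no node is ever idle. Constant positive weights form a persistent schedule.

\subsection{Exponential Polarization}

A \emph{source component} of $\mathrm G$ is a strongly connected component that no arc enters.

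\begin{definition}
A source component $\mathrm S$ is \emph{circular} if there are angles $\phi_i$, $i\in\mathrm S$, such that $\sin(\phi_i-\phi_j)>0$ for every arc $(j,i)$ of $\mathrm S$.
\end{definition}

Directed cycles of length at least three are circular. A component that contains a pair of opposite arcs is not.

\begin{theorem}\label{main}
Let $b_i>1$ for all $i\in\mathrm V$.
\begin{itemize}
\item[(i)] Suppose that no source component of $\mathrm G$ is circular. For every schedule there is a thin set such that, for $X(0)\in(0,1)^n$ outside it, $X(t)$ converges to a vertex $\mathsf X\in\{0,1\}^n$.
\item[(ii)] If in addition the schedule is persistent, the thin set can be chosen so that every node shares its limit with at least one neighbor, and
\[
|x_i(t)-\mathsf x_i|\le C\lambda^t,\qquad i\in\mathrm V,
\]
where $\lambda\in(0,1)$ does not depend on $X(0)$. For constant weights,
\[
\lim_{t\to\infty}\frac{|x_i(t+1)-\mathsf x_i|}{|x_i(t)-\mathsf x_i|}
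=\frac{w_{ii}}{w_{ii}+\sum_{j\in\Nb_i:\,\mathsf x_j=\mathsf x_i}w_{ij}} .
\]
\item[(iii)] Suppose that some source component $\mathrm S$ is circular. Then there are a schedule and a nonempty open set of initial states for which $\liminf_t x_i(t)=0$ and $\limsup_t x_i(t)=1$ for all $i\in\mathrm S$.
\end{itemize}
\end{theorem}

The odds of $x_i(t+1)$ equal
\[
\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}(1-x_i)+(1-x_i)^{b_i}r_i},
\]
which is strictly increasing in $x_i$ and nondecreasing in the other opinions. Hence, for all positive biases, $X(0)\ll\tilde X(0)$ implies $X(t)\ll\tilde X(t)$ for all $t$. For such an \emph{ordered pair} of trajectories we define the gaps $\gamma_i=\tilde u_i-u_i>0$. A node $i$ is \emph{recurrent} in a trajectory if $\liminf_t|u_i(t)|<\infty$.

\begin{lemma}\label{basic}
Let Assumption \ref{sched} hold. There are $\Lambda,R_0,c_0>0$, independent of the trajectories, such that every node $i$ with $b_i>1$ has the following properties.
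\begin{itemize}
\item[(a)] The increment $u_i(t+1)-u_i(t)$ lies in $[-\Lambda,\Lambda]\cap[-q_i/\lw,\,p_i/\lw]$.
\item[(b)] Suppose that at the start of a round $u_i\ge R_0$, and $u_j\ge R_0$ for some $j\in\Nb_i$ with $b_j>1$. Over this round $u_i$ gains at least $c_0$ if $i$ is active, and is unchanged otherwise.
\item[(c)] If $A\ge0$, $d_i(t)>0$, $u_i(t)\ge-A$, and $u_j(t)\ge\beta A+1$ for all $j\in\Nb_i$, then $u_i(t+1)-u_i(t)\ge c_0e^{-\beta A}$.
\item[(d)] For an ordered pair, $\gamma_i(t+1)-\gamma_i(t)\ge c_0\sum_{j\in\Nb_i}w_{ij}(\tilde x_j-x_j)$. If $i$ is recurrent in one of the two trajectories, then $\gamma_i(t)\to\infty$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
(a). This follows from \eqref{logit} and $0\le p_i,q_i\le n\uw$.

(b). Take $R_0\ge T\Lambda$. During the round $u_i,u_j\ge R_0-T\Lambda\ge0$, so $q_i\le n\uw e^{-(b_i-1)(R_0-T\Lambda)}$. If $i$ is active, then $p_i\ge2^{-b_i}\lw$ at some step. Each increment is at least $\log(1+p_i/\uw)-q_i/\lw$, so it suffices to take $R_0$ large.

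(c). We have $\log(p_i/q_i)=(b_i-1)u_i+\log(s_i/r_i)\ge1$. Also $x_i\ge e^{-A}/2$ and $s_i\ge\lw/2$, so $p_i\ge ce^{-\beta A}$. The increment is at least $(p_i-q_i)/(w_{ii}+p_i)\ge cp_i$.

(d). Since $\tilde p_i\ge p_i$ and $q_i\ge\tilde q_i$, \eqref{logit} shows that the gap gains at least a constant multiple of
\begin{align*}
\tilde p_i-p_i+q_i-\tilde q_i={}&\big[\tilde x_i^{b_i-1}-x_i^{b_i-1}\big]s_i+\big[(1-x_i)^{b_i-1}-(1-\tilde x_i)^{b_i-1}\big]r_i\\
&+\big[\tilde x_i^{b_i-1}+(1-\tilde x_i)^{b_i-1}\big](\tilde s_i-s_i).
\end{align*}
All terms are nonnegative, and the last bracket is at least $2^{1-b_i}$. This gives the inequality.

A node does not move while $d_i=0$. So if $i$ is recurrent in one trajectory, its log-odds there is bounded along infinitely many times with $s_i+r_i\ge\lw$. Since $\gamma_i(t)\ge\gamma_i(0)>0$, the first two brackets are bounded away from zero at these times. Hence $\gamma_i\to\infty$. \hfill$\Box$

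\medskip
\noindent{\it Proof of Theorem \ref{main}.}
By Lemma \ref{basic}(a), the opinion of a node that is not recurrent tends to $0$ or to $1$. For (i) it is thus enough to show that, for each $k$, the initial states that make $k$ recurrent contain no ordered pair. In Steps 1--3 we assume that $k$ is recurrent in both trajectories of an ordered pair, and we find a circular source component.

\step{1} We show that every $j\in\Nb_k$ is also recurrent in both trajectories. By Lemma \ref{basic}(d) we have $\gamma_k\to\infty$, so $\limsup\tilde u_k=+\infty$. As $\tilde u_k$ also returns to a bounded set infinitely often, it decreases over infinitely many rounds that start with $\tilde u_k\ge R_0$. By Lemma \ref{basic}(b), these rounds start with $u_j<\tilde u_j<R_0$. The mirror argument gives $\tilde u_j>u_j>-R_0$ infinitely often. The increments are bounded, so $j$ is recurrent in both trajectories.

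Following arcs backwards, we reach a source component $\mathrm S$ whose nodes are all recurrent in both trajectories. Their gaps tend to infinity.

\step{2} We attach labels $\pm$ to the nodes of $\mathrm S$. Call a flip of the label of $i$ \emph{legal} if, just before it, all neighbors of $i$ carry the label opposite to that of $i$. We construct an infinite sequence of legal flips.

Choose $R\ge R_0$ so that, for each $i\in\mathrm S$, each of the inequalities $|u_i(mT)|<R$ and $|\tilde u_i(mT)|<R$ holds for infinitely many $m$. Consider only times so late that $\gamma_i\ge2R+T\Lambda$ on $\mathrm S$. At time $mT$, say that the label $+$ is valid for $i$ if $\tilde u_i\ge R$, and that $-$ is valid if $u_i\le-R$. At least one label is always valid. Give each node a valid label, and change it only when it ceases to be valid. By the choice of $R$, every label changes infinitely often.

Suppose that the label of $i$ changes from $+$ to $-$ over round $m$. Then $\tilde u_i(mT)\ge R>\tilde u_i((m+1)T)$. By Lemma \ref{basic}(b), every $j\in\Nb_i$ has $\tilde u_j(mT)<R$, and hence carries the label $-$. Moreover
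\[
u_j(mT)<R-\gamma_j(mT)\le-R-T\Lambda ,
\]
so $j$ keeps its label over this round. The mirror statement holds for changes from $-$ to $+$. Thus the changes of one round, performed one at a time in any order, are legal flips.

\step{3} There are finitely many labelings, so some nonempty sequence of $L$ legal flips returns to its starting point. Repeat it periodically, with one flip at each integer time.

For an arc $(j,i)$, node $j$ flips at least once between consecutive flips of $i$. By strong connectivity, all nodes flip the same number of times per period. This number is even, say $2N$, and $j$ flips exactly once between consecutive flips of $i$.

List the flip times of $i$ in increasing order as $\tau_i(l)$, $l\in\mathbb Z$, with even $l$ for the flips to $+$. A legal flip of $i$ copies the label of $j$. So there is an even integer $e$, depending on the arc, such that
\[
\tau_j(l+e)<\tau_i(l)<\tau_j(l+e+1)\qquad\text{for all }l .
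\]
Put $h=L/(2N)$. The sequence $\tau_i(l)-lh$ has period $2N$; let $\mu_i$ be its mean. Averaging the last display gives $\mu_j+eh<\mu_i<\mu_j+(e+1)h$. The angles $\phi_i=\pi\mu_i/h$ therefore show that $\mathrm S$ is circular. This proves (i).

\step{4} Let the schedule be persistent. For a vertex $\mathsf X$, let $\mathrm I$ be the set of nodes $i$ with $\mathsf x_j\ne\mathsf x_i$ for all $j\in\Nb_i$. If $X(t)\to\mathsf X$, Lemma \ref{basic}(b) gives
\begin{equation}\label{rate}
|x_i(t)-\mathsf x_i|\le C\lambda^t\quad\text{for }i\notin\mathrm I,\qquad \lambda=e^{-c_0/T}.
\end{equation}
For constant weights, the stated limit of the ratio is read off from \eqref{sys}. It remains to show that if $\mathrm I\neq\emptyset$, the two trajectories of an ordered pair cannot both converge to $\mathsf X$.

Suppose that they do. Let $z_i$ be the larger and $y_i$ the smaller of $|x_i-\mathsf x_i|$ and $|\tilde x_i-\mathsf x_i|$. Then $e^{-\gamma_i}=y_i(1-z_i)/(z_i(1-y_i))$. The gaps are nondecreasing, so
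\begin{equation}\label{yz}
y_i\le Ce^{-\gamma_i}z_i,\qquad \tilde x_i-x_i=z_i(1-y_i)(1-e^{-\gamma_i})\ge cz_i .
\end{equation}
Let $i\in\mathrm I$, and by reflection suppose that $\mathsf x_i=0$. Then $z_i=\tilde x_i$, and $y_j=1-\tilde x_j$ for $j\in\Nb_i$. Hence $\tilde q_i\le\uw\sum_{j\in\Nb_i}y_j$. Each $z_j$ varies by a bounded factor within a round. Lemma \ref{basic}(a),(d), persistence and \eqref{yz} now give
\begin{equation}\label{sums}
\log\frac1{z_i(t)}\le C+C\sum_{\tau<t}\sum_{j\in\Nb_i}y_j(\tau),\qquad
\gamma_i(t)\ge c\sum_{\tau<t}\sum_{j\in\Nb_i}z_j(\tau)-C .
\end{equation}
Since $z_i\to0$, both sums diverge. Thus $\gamma_i\to\infty$ and $y_i=o(z_i)$ for all $i\in\mathrm I$. The terms with $j\notin\mathrm I$ are summable by \eqref{rate}, so \eqref{sums} yields $\log(1/z_i)=o(\gamma_i)$. By \eqref{yz}, we have $y_i\le z_i^\beta$ for all $i\in\mathrm I$ and all large times.

Let $\bar z(t)=\max\{z_i(\tau):i\in\mathrm I,\ \tau\ge t\}$, and choose a maximizing pair $(i,\tau)$ with $\tau$ as large as possible. Then $z_i(\tau+1)<z_i(\tau)$. Taking $\mathsf x_i=0$ as before, this means $\tilde p_i(\tau)<\tilde q_i(\tau)$, and in particular $d_i(\tau)>0$. For large $t$ we obtain
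\[
c\,\bar z(t)^{\beta-1}\le\tilde p_i(\tau)<\tilde q_i(\tau)\le C\bar z(t)^\beta+C\lambda^t .
\]
As $\bar z(t)\to0$, it follows that $\bar z(t)$ decays exponentially. This contradicts the divergence of the sums in \eqref{sums}, and proves (ii).

\step{5} Let $\mathrm S$ be circular. Perturb the angles so that they are distinct modulo $\pi$, and consider the labels $\omega_i=\operatorname{sign}\sin(\theta-\phi_i)$. As $\theta$ increases, they flip one at a time in a fixed cyclic order. Each flip is legal, because $\sin(\phi_i-\phi_j)>0$ for $j\in\Nb_i$.

Start from a value of $\theta$ at which no flip occurs, and number the nodes of $\mathrm S$ as $1,\dots,m$ in the order of their next flips. Consider a box
\[
L_l\le\omega_lu_l\le U_l\quad(1\le l\le m),\qquad\text{where } 0<L_l<U_l \text{ and } L_{l+1}\ge\beta U_l+1 .
\]
Use $T=1$ and $\lw=\uw=1$. Keep the nodes outside $\mathrm S$ active; they do not affect $\mathrm S$. Inside $\mathrm S$, activate only node $1$.

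By Lemma \ref{basic}(c) with $A=U_1$, the quantity $-\omega_1u_1$ gains at least $c_0e^{-\beta U_1}$ per step. After a number of steps that depends only on the box, it lies in a bounded interval whose left end is at least $\beta U_m+1$. The whole box has then been mapped into a box of the same kind, with $\omega_1$ flipped and node $1$ moved to the end of the list. Repeating this construction defines a schedule. The successive lower bounds tend to infinity, which proves (iii). \hfill$\Box$

\medskip
On a strongly connected network with biases above one, a single mutual link therefore forces polarization from almost every initial state. Some exceptional set is unavoidable, since the centroid is fixed. By Lemma \ref{basic}(b), under a persistent schedule every vertex of the kind described in (ii) attracts an open set. So (ii) lists exactly the limits that occur with positive probability.

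\subsection{Oscillation on a Fixed Directed Graph}

The schedule in Step 5 has long idle periods. On the smallest circular graph no switching is needed.

\begin{proposition}\label{tri}
Let $n=3$ and $\mathrm E=\{(1,2),(2,3),(3,1)\}$, with arbitrary constant positive weights and arbitrary biases $b_i>1$. For a nonempty open set of initial states, $\liminf_tx_i(t)=0$ and $\limsup_tx_i(t)=1$ for $i=1,2,3$.
\end{proposition}

\noindent{\it Proof.}
Here constants depend only on the weights and biases. Put $\alpha=\min\{1,\min_i(b_i-1)\}$ and $\delta=\alpha/(8\beta)$. If $j$ is the neighbor of $i$, Lemma \ref{basic}(a) gives
\begin{equation}\label{slow}
-C\min\{e^{-\alpha u_i},e^{-u_j}\}\le u_i(t+1)-u_i(t)\le C\min\{e^{\alpha u_i},e^{u_j}\}.
\end{equation}
Define
\[
\Omega(R)=\big\{u:\ |u_1|\le\delta R,\quad 2R/\delta\le-u_2\le e^{\alpha R/4},\quad u_3=R\big\}.
\]
Let $R$ be large and $u(0)\in\Omega(R)$. Put $t_0=\lceil e^{\alpha R/4}\rceil$ and $t_1=\lceil e^{\alpha R/2}\rceil$.

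Since $Ct_1e^{-\alpha(R-1)}<1$, induction with \eqref{slow} gives $u_3\ge R-1$ and $-u_2\ge2R/\delta-1$ up to time $t_1$. The second bound and \eqref{slow} also give $u_3\le R+1$ up to time $t_1$.

By Lemma \ref{basic}(c) with $A=\delta R$, the value $u_1$ gains at least $c_0e^{-\alpha R/8}$ per step, so $u_1(t_0)\ge0$. The same lemma with $A=0$ gives $u_1(t)\ge c_0(t-t_0)$ for $t_0\le t\le t_1$. By \eqref{slow}, $u_2$ therefore decreases by at most a constant between $t_0$ and $t_1$. Hence $R'=-u_2(t_1)$ satisfies
\[
4R\le2R/\delta-1\le R'\le Ct_0 .
\]
For large $R$ it follows that $|u_3(t_1)|\le R+1\le\delta R'$ and
\[
2R'/\delta\le c_0(t_1-t_0)\le u_1(t_1)\le\delta R+\Lambda t_1\le e^{\alpha R'/4}.
\]
Thus $(-u_3,-u_1,-u_2)(t_1)\in\Omega(R')$.

The estimates are invariant under reflection and cyclic renumbering, so the argument can be repeated forever. Each node plays the role of node $3$ in every third stage, with alternating signs and with $R\to\infty$. Finally, the union of the sets $\Omega(R)$ over all large $R$ has nonempty interior. \hfill$\Box$

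\medskip
The DeGroot matrix of this network is primitive, so the unbiased model converges from every initial state. Proposition \ref{tri} therefore disproves the conjecture in \cite[Section III]{xia}.

\section{The Limiting Equilibria}\label{sec:eq}

We now allow biases on both sides of one, at the price of a stronger hypothesis on the weights.

\begin{assumption}\label{sym}
The graph is undirected and connected. The weights are constant and positive, and $w_{ij}=w_{ji}$ on every edge.
\end{assumption}

\subsection{Main Results}

\begin{theorem}\label{undir}
Let Assumption \ref{sym} hold, and let the biases $b_i>0$ be arbitrary.
\begin{itemize}
\item[(i)] For $X(0)\in(0,1)^n$ outside a thin set, $X(t)$ converges to an equilibrium $\mathsf X$ with $\mathsf x_k\in\{0,1\}$ whenever $b_k>1$.
\item[(ii)] If no edge $\{i,k\}$ has both $b_i<1$ and $2<b_k<d_k/(2w_{kk})$, then every trajectory in $[0,1]^n$ converges to an equilibrium.
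\end{itemize}
\end{theorem}

For instance, (ii) applies to all biases if $w_{kk}\ge d_k/4$ for every $k$.

Let $P_{ij}=w_{ij}/d_i$ for $j\in\Nb_i$ and $P_{ij}=0$ otherwise, and let $B=\operatorname{diag}(b_i)$. The matrix $P+B$ is self-adjoint for the inner product weighted by the $d_i$. We write $\lambda_2$ for the second largest eigenvalue.

\begin{theorem}\label{weak}
Let Assumption \ref{sym} hold, let $0<b_i<1$ for all $i$, and suppose that $\lambda_2(P+B)\le1$. For $X(0)\in(0,1)^n$ outside a thin set, $X(t)$ converges exponentially to $\mathbf 0$ or to $\mathbf 1$. All other trajectories in $(0,1)^n$ converge to the centroid.
\end{theorem}

The condition holds when $\beta\le1-\lambda_2(P)$. On complete graphs and stars with unit edge weights, it thus holds for all biases below one.

\subsection{Key Lemma}

We use the invariance potential of \cite{chen},
\[
s_i^*(x)=\frac{(1-x)^{b_i-1}}{x^{b_i-1}+(1-x)^{b_i-1}},
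\]
extended continuously to $[0,1]$. Fix a node with opinion $x\in(0,1)$ and log-odds $u$, and drop its index. Write $\ell(u)=1/(1+e^{-u})$ and $v(x)=x(1-x)$. Then $s^*(x)=\ell((1-b)u)$ and $s^*(1-x)=1-s^*(x)$. Also
\begin{equation}\label{slope}
(s^*)'(x)=(1-b)\frac{v(s^*(x))}{v(x)}=(1-b)\frac{\cosh^2(u/2)}{\cosh^2((1-b)u/2)} .
\end{equation}
Put $a=w_{ii}/d_i$, $\sigma=s_i/d_i$, $g=\sigma-s^*(x)$, and
\[
M(x)=x^b(1-x)+x(1-x)^b,\qquad Z=x^b\sigma+(1-x)^b(1-\sigma).
\]
Then $2^{-b}v(x)\le M\le1$ and $0<Z\le1$. By \eqref{sys}, the step $\Delta=x(t+1)-x(t)$ is
\begin{equation}\label{stepsize}
\Delta=\frac{Mg}{a+Z}=\eta\Delta^0,\qquad \Delta^0=\frac{Mg}Z,\qquad \eta=\frac Z{a+Z}\le\frac1{1+a}.
\end{equation}
The point $x+\Delta^0$ is the update without self-confidence. Its log-odds is $bu+\log\frac\sigma{1-\sigma}$. Finally, put
\[
\Gamma=\int_x^{x+\Delta}\big(\sigma-s^*(z)\big)\,dz .
\]

\begin{lemma}\label{key}
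There is $c>0$, depending only on $a$ and $b$, such that
\[
\Gamma\ge\tfrac12K\Delta^2+c\big(\Delta^2+v(x)g^2\big)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $b\ge1$ and $K=v(\sigma)/v(x)$;
\item[(ii)] $b\ge1$, $M(x)\le3a/2$ and $K=1+v(\sigma)/v(x)$;
\item[(iii)] $1\le b\le2$ and $K=1+v(\sigma)/v(x)$;
\item[(iv)] $b<1$ and $K=1$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
The case $g=0$ is trivial, and by reflection we may assume $g>0$. From \eqref{stepsize},
\begin{equation}\label{split}
\Delta g=\frac ZM\Delta^2+\frac aM\Delta^2,\qquad
\frac aM\Delta^2=(1-\eta)\Delta g\ge c\big(\Delta^2+v(x)g^2\big).
\end{equation}

\noindent(i) and (ii). For $b\ge1$ the function $s^*$ is nonincreasing, so $\Gamma\ge\Delta g$. Moreover
\[
Z\ge v(\sigma)\big(x^b+(1-x)^b\big)\ge\tfrac12v(\sigma)\big(x^{b-1}+(1-x)^{b-1}\big)=\frac{v(\sigma)M}{2v(x)} .
\]
With \eqref{split} this proves (i). In (ii), three quarters of the term $a\Delta^2/M$ supply the additional $\Delta^2/2$.

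\medskip
\noindent(iii). Put $\rho=1-s^*(x)$, which lies between $x$ and $1/2$, and put
\[
Z_1=x\sigma+(1-x)(1-\sigma)=v(x)+v(\sigma)+(x+\sigma-1)^2\ge Kv(x).
\]
Since $\rho=x^{b-1}/(x^{b-1}+(1-x)^{b-1})$, we have
\begin{equation}\label{id}
2v(x)Z/M=Z_1+(2\rho-1)(x+\sigma-1).
\end{equation}
If $x\ge1/2$, then $\rho\ge1/2$ and $\sigma>1-\rho\ge1-x$. So $2Z/M\ge K$, and \eqref{split} gives the claim.

Next let $x<1/2$ and $x+\Delta\le1-x$. By \eqref{slope}, $s^*$ is convex on $[0,1/2]$. The line through $(x,s^*(x))$ and $(1/2,1/2)$ has slope $-\kappa$, where $\kappa=(1-2\rho)/(1-2x)$. Its excess over $s^*$ is nonnegative on $[x,1/2]$ and odd about $1/2$, so it has nonnegative integral over $[x,x+\Delta]$. Hence $\Gamma\ge\Delta g+\kappa\Delta^2/2$. Also
\[
\kappa v(x)\ge(1-2\rho)x\ge(1-2\rho)(x+\sigma-1).
\]
Thus \eqref{id} gives $2Z/M+\kappa\ge K$, and \eqref{split} applies again.

Finally let $x<1/2$ and $x+\Delta>1-x$. The mean of $s^*$ over $[x,x+\Delta]$ is at most $1/2$, so $\Gamma\ge\Delta(\sigma-1/2)\ge\Delta g$. Since $bu\le u$, the step $\Delta^0$ is at most its value for $b=1$. That value is $v(x)(2\sigma-1)/Z_1\le(2\sigma-1)/K$. Therefore $K\Delta^2/2\le\eta\Delta(\sigma-1/2)$, and $\Gamma-K\Delta^2/2\ge(1-\eta)\Delta g$, as required.

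\medskip
\noindent(iv). Put $y=x+\Delta^0$. We first prove
\begin{equation}\label{full}
\int_x^y\big(\sigma-s^*(z)\big)\,dz\ge\tfrac12(y-x)^2 .
\end{equation}
By continuity we may take $y<1$. Let $u^0$ be its log-odds, so that $\sigma=\ell(u^0-bu)$.

Suppose that $uu^0\ge0$. For $z=\ell(\zeta)\in[x,y]$,
\[
\sigma-s^*(z)\ge\ell(u^0-b\zeta)-\ell(\zeta-b\zeta)\ge\ell(u^0)-\ell(\zeta)=y-z .
\]
The second inequality holds because $\ell'$ is even and decreasing on $[0,\infty)$, and the shift by $-b\zeta$ does not move the midpoint of $[\zeta,u^0]$ farther from $0$. Integration gives \eqref{full}.

Otherwise $x<1/2<y$, and then $\sigma\ge y$. With $\psi(z)=s^*(z)-z$, inequality \eqref{full} reads $\int_x^y\psi\le(\sigma-y)(y-x)$. The function $\psi$ is odd about $1/2$. On $[0,1/2]$ we have $0\le\psi(z)\le b(1/2-z)$, because $(s^*)'\ge1-b$. If $x+y\ge1$, then $\int_x^y\psi\le0$. If $x+y<1$, then
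\[
\int_x^y\psi=\int_x^{1-y}\psi\le\tfrac b2(y-x)(1-x-y),
\]
whereas concavity of $\ell$ on $[0,\infty)$ gives
\[
\sigma-y\ge b\big(\ell(u^0-u)-y\big)=b\,\frac{y(1-y)(1-2x)}{y+x(1-2y)}\ge b(1-y)(1-2x)\ge b(1-x-y).
\]
This proves \eqref{full}.

The integrand in \eqref{full} is decreasing, and it is nonnegative since $\sigma\ge\ell((1-b)u^0)$. Hence $\Gamma\ge\eta(\Delta^0)^2/2\ge(1+a)\Delta^2/2$.

As $M\ge v(x)$, the interval $[x,x+\Delta]$ contains all $z$ with $0\le z-x\le v(x)g/(2+2a)$. For these $z$ we have $v(z)\ge v(x)/2$, so \eqref{slope} gives $s^*(z)-s^*(x)\le g/4$. Thus $\Gamma\ge cv(x)g^2$. The two lower bounds on $\Gamma$ prove (iv). \hfill$\Box$

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{undir}}

Step 1. We show that a trajectory converges if it has the following property:
\begin{itemize}
\item[$(*)$] for all large $t$, $M_k(x_k(t))\le3a_k/2$ at every node $k$ with $b_k>2$ that has a neighbor of bias below one.
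\end{itemize}
Define the energy
\[
H(X)=\sum_id_i\int_0^{x_i}s_i^*(z)\,dz-\sum_{\{i,j\}}w_{ij}x_ix_j ,
\]
where the second sum runs over the edges. By symmetry of the weights,
\[
H(X(t))-H(X(t+1))=\sum_id_i\Gamma_i+\sum_{\{i,j\}}w_{ij}\Delta_i\Delta_j .
\]
Nodes at $0$ or $1$ have $\Gamma_i=\Delta_i=0$, so they and their edges contribute nothing. On any other edge with an endpoint of bias below one, use $2|\Delta_i\Delta_j|\le\Delta_i^2+\Delta_j^2$. On the remaining edges, use
\[
2|\Delta_i\Delta_j|\le\frac{v(x_j)}{v(x_i)}\Delta_i^2+\frac{v(x_i)}{v(x_j)}\Delta_j^2 .
\]
Concavity gives $\sum_{j\in\Nb_i}w_{ij}v(x_j)\le d_iv(\sigma_i)$. So the total subtracted at node $i$ is at most $d_iK\Delta_i^2/2$, with $K$ as in one of the cases of Lemma \ref{key}. Case (iv) applies if $b_i<1$, and case (iii) if $1\le b_i\le2$. If $b_i>2$, case (ii) applies by $(*)$ when $i$ has a neighbor of bias below one, and case (i) applies otherwise. For large $t$ we conclude that
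\begin{equation}\label{descent}
H(X(t))-H(X(t+1))\ge c\sum_i\big(\Delta_i^2+v(x_i)g_i^2\big).
\end{equation}

Let $H_\infty$ be the limit of $H(X(t))$. Write $x_i(t)=\sin^2\theta_i(t)$ with $\theta_i(t)\in[0,\pi/2]$, and put
\[
f(\theta)=H(\sin^2\theta_1,\dots,\sin^2\theta_n)-H_\infty,\qquad\theta\in(-1,2)^n .
\]
This function is $C^1$, and $(\partial_if)^2=4d_i^2v(x_i)g_i^2$. With $f_t=f(\theta(t))$, \eqref{descent} gives
\[
f_t-f_{t+1}\ge c\,\|X(t+1)-X(t)\|\,\|\nabla f(\theta(t))\| .
\]

Near $0$, $s_i^*(z)$ is a convergent power series in $z$ and $z^{|b_i-1|}$ (a constant if $b_i=1$). Termwise integration shows that its primitive has the same form. The mirror statement holds near $1$, and the primitive is analytic in between. Hence $f$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ \cite{dm}.

Kurdyka's inequality \cite[Theorem 1]{kurdyka} states that for a definable $C^1$ function $f$ on a bounded open set, there are $\varepsilon>0$ and a positive, strictly increasing, definable $C^1$ function $\varphi$ on $(0,\varepsilon)$ such that $\varphi'(f)\|\nabla f\|\ge1$ wherever $0<f<\varepsilon$. After decreasing $\varepsilon$ we may take $\varphi$ concave. Indeed, $\varphi'$ is monotone near $0$; if it is nondecreasing, it is bounded there and a linear function can replace $\varphi$.

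If $f_t=0$ for some large $t$, the trajectory is eventually constant by \eqref{descent}. Otherwise, for large $t$,
\[
\varphi(f_t)-\varphi(f_{t+1})\ge\varphi'(f_t)(f_t-f_{t+1})\ge c\,\|X(t+1)-X(t)\| .
\]
The steps are summable, so $X(t)$ converges. By continuity its limit is an equilibrium.

\step{2} Since $x(1-x)^b\le xe^{-bx}\le1/(eb)$, we have $M\le2/(eb)<3/(4b)$. Thus $b_k\ge d_k/(2w_{kk})$ implies $M_k\le3a_k/2$ everywhere. Under the hypothesis of (ii), every trajectory satisfies $(*)$. This proves (ii).

\step{3} Let $X(0)\in(0,1)^n$, and let $\{i,k\}$ be an edge with $b_i<1<b_k$. We show that $u_k$ is either bounded or tends to $\pm\infty$.

Put $y=1-x_i$ and $z=1-x_k$. Equation \eqref{sys} gives $y(t+1)\ge c\,y(t)^{b_i}z(t)$, and Lemma \ref{basic}(a) gives $z(t+1)\le Cz(t)$. So $\xi=y^{1-b_i}/z$ satisfies $\xi(t+1)\ge c\,\xi(t)^{b_i}$. By induction,
\[
\xi(t)\ge\min\{\xi(0),c^{1/(1-b_i)}\}>0 .
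\]
Consequently $y$, and hence $q_k$, is bounded away from zero at all times when $x_k\le1/2$. On the other hand, $p_k\le d_kx_k^{b_k-1}$. By \eqref{logit}, once $u_k$ falls below a suitable constant, it decreases by at least a fixed amount at every later step. Together with the mirror statement, this proves the claim.

By Lemma \ref{basic}(d), for each $k$ with $b_k>1$, the initial states for which $u_k$ is bounded contain no ordered pair. The union of these sets is thin. Outside it, the claim gives $M_k(x_k(t))\to0$ at every node that occurs in $(*)$, so the trajectory converges by Step 1. For $b_k>1$ the sequence $u_k$ is unbounded, so $\mathsf x_k\in\{0,1\}$. This proves (i). \hfill$\Box$

\subsubsection{Proof of Theorem \ref{weak}}

By Theorem \ref{undir}(ii), a trajectory in $(0,1)^n$ has a limit $\mathsf X$. We claim that $(P\mathsf X)_i=s_i^*(\mathsf x_i)$ for all $i$. For $\mathsf x_i\in(0,1)$ this follows from \eqref{stepsize}. If $\mathsf x_i=0$ and $(P\mathsf X)_i>0$, then $p_i\to\infty$ while $q_i$ stays bounded. So $u_i$ eventually increases, which is impossible. The case $\mathsf x_i=1$ is the mirror image.

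Put $Y=\mathsf X-\frac12\mathbf 1$. By \eqref{slope}, the slope of $s_i^*$ exceeds $1-b_i$ except at $1/2$. Hence $(PY)_i=\kappa_iY_i$ with $\kappa_i>1-b_i$, where we take $\kappa_i=1$ if $Y_i=0$. The matrix $Q=P+\operatorname{diag}(1-\kappa_i)$ then satisfies $QY=Y$. By the min--max principle,
\[
\lambda_2(Q)<\lambda_2(P+B)\le1 .
\]
If $Y\ne0$, it is therefore an eigenvector for the largest eigenvalue of $Q$. By the Perron--Frobenius theorem its entries all have the same strict sign. The trajectory then enters $[0,1/2)^n$ or $(1/2,1]^n$, and \cite[Theorem 1]{chen} gives exponential convergence to $\mathbf 0$ or $\mathbf 1$.

It remains to show that the basin of the centroid is thin. The Jacobian of \eqref{sys} is entrywise nonnegative in $(0,1)^n$. At the centroid, as computed in \cite{xia}, its $i$th row sum is
\[
1+\frac{b_id_i}{2^{b_i}w_{ii}+d_i}>1 .
\]
If both trajectories of an ordered pair converged to the centroid, then $\min_i(\tilde x_i-x_i)$ would eventually grow geometrically, a contradiction. \hfill$\Box$

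\section{Conclusions}\label{sec:con}

For biases above one, a circular source component is the only obstruction to almost global polarization under the schedules of Assumption \ref{sched}. For constant symmetric weights, almost every trajectory converges whatever the individual biases.

Three questions remain open. We have not determined which circular graphs, other than the triangle, oscillate on an open set under constant weights. We have not treated directed networks with biases at most one. For symmetric networks with an edge of the kind excluded in Theorem \ref{undir}(ii), we have not decided whether the trajectories from the exceptional thin set also converge.

\end{document}
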